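# A Short Proof of the Error Bound for Identifying the Best Fair Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Feng (2021) bound the probability that their constraint successive rejection algorithm misses the best fair intervention in a causal model. We derive the bound from one concentration lemma and one induction. The proof gives a smaller prefactor and a larger exponent, needs no lower bound on the gaps, and covers the version of the algorithm that reuses samples. An example shows that one line of the original pseudo-code is incompatible with the original constants. We prove the bound with the original constants when that line is deleted, and with corrected constants when it is kept.

## 1 Introduction

A platform that chooses among several prediction algorithms may want the most profitable one whose outcome depends little on a customer's sensitive attribute. Experiments are costly, but in a causal model a sample collected under one candidate carries information about all the others.

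Gao and Feng (2021) formulated this task as best arm identification with a counterfactual fairness constraint. Their main theorem bounds the error probability of an algorithm called constraint successive rejection (CSR). Its proof uses five lemmas and two auxiliary theorems. It introduces estimators clipped at quantiles, compares the quantiles with divergences, and pools the estimators across arms, treating reward and fairness separately. It then conditions on two families of events and regroups the resulting sum by arms.

Our proof starts from the observation that reward and fairness are both estimated with a signed weight $w$ satisfying $\mathbb E[|w|e^{|w|}]\le e^C$, where $C$ is the divergence used by the algorithm. This inequality controls the clipping bias, and it also gives $\mathbb Ew^2\le 2C$. As a result, the normalizer of the pooled estimator doubles as its variance bound. One lemma then covers every estimate, however the samples were allocated. The rest is a geometric series and a deterministic induction.

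The original statement needs one repair. Its constants let an unfair arm be rejected before any arm has been certified fair, while its pseudo-code forbids this. With both taken literally, the theorem is false (Proposition 3). Theorem 1 proves it under either resolution of the conflict.

## 2 Related Work

In causal bandits, Lattimore et al. (2016) combined clipped importance sampling with Bernstein's inequality for a fixed sampling distribution. Sen et al. (2017) introduced the divergence-weighted estimator, the allocation program and the phase schedule on which CSR is built, following the successive rejects approach of Audibert et al. (2010). We keep two ideas from Sen et al. and from Gao and Feng: bounding the clipping bias by an exponential moment, and assigning each arm a phase by which it should be rejected.

For adaptive sampling, Sen et al. (2018) and Sharma et al. (2021) analyzed the same reward estimator, with guarantees governed by the largest pairwise divergence. Our lemma has an exponent linear in the normalizer. Its last step is the classical exponential supermartingale argument of Freedman (1975), which we write out.

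For constrained identification, see Katz-Samuels and Scott (2019) and Faizal and Nair (2022). The latter show, for two Gaussian arms, that an algorithm that must detect infeasibility pays for the feasibility margin of the best arm. Proposition 3 reflects the same effect. Later work on counterfactually fair bandits, such as Chen et al. (2025) and Huh et al. (2026), concerns cumulative regret. We know of no other proof of the theorem considered here.

## 3 Problem Statement

The causal model has a binary sensitive attribute $S\in\{s,s'\}$ without parents, an intervention node $V$, and an outcome $Y\in[0,1]$. Arm $k\in[K]$ sets the conditional law of $V$ to $P_k(V\mid pa(V))$. These conditionals and those of the children of $S$ are known, and the alternative conditionals at each node are mutually absolutely continuous.

Write $\mathbb P_k$ for the joint law under arm $k$, and put $\mu_k=\mathbb E_kY$. Write $\mathbb P_{k,s}$ for the law of the variables other than $S$ under arm $k$ and $do(S=s)$.

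### 3.1 Fairness Definition

By Equation (1) of Gao and Feng, their two counterfactual contrasts are $\zeta_k^{s,s'}=\zeta_k$ and $\zeta_k^{s',s}=-\zeta_k$, where
$$\zeta_k=\mathbb E_{k,s}Y-\mathbb E_{k,s'}Y.$$
Given a tolerance $\mathcal E>0$, put $\Gamma_k=|\zeta_k|-\mathcal E$. Arm $k$ is *fair* if $\Gamma_k<0$.

### 3.2 Budget Constraint

A sample from arm $j$ has a type $u\in\{Y,s,s'\}$ and costs $c_{u,j}$. It is a fresh draw from $\mathbb P_j$, $\mathbb P_{j,s}$ or $\mathbb P_{j,s'}$, respectively. An *allocation* is a probability vector $(\nu_{u,j})$ with $\sum c_{u,j}\nu_{u,j}\le B$. As in the original paper, we ignore the rounding of sample counts. Rounding them up would leave the proofs unchanged.

### 3.3 Objective

Let $k^\star$ be the fair arm with the largest mean, and put $\Delta_k=\mu_{k^\star}-\mu_k$. The error $e(T,B)$ is the probability that the algorithm, given $T$ samples, does not return $k^\star$.

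## 4 Main Result

We first put the estimators of Gao and Feng in a common form. As in their proofs, $\log$ has base 2. In the definitions of $M$ and $D$ below, natural logarithms are also allowed.

A sample from arm $j$ is used to estimate a target $\theta$ of arm $k$ through a weight $w$ and a divergence $C$. For type $Y$ these are
$$\theta=\mu_k,\qquad w=\frac{d\mathbb P_k}{d\mathbb P_j},\qquad C=M_{kj}=1+\log\mathbb E_j[we^{w-1}].$$
For type $s'$ they are
$$\theta=\zeta_k^{s,s'},\qquad w=\frac{d(\mathbb P_{k,s}-\mathbb P_{k,s'})}{d\mathbb P_{j,s'}},\qquad C=D_{kj}^{s,s'}=\log\big(\mathbb E_{k,s}e^{|w|}+\mathbb E_{k,s'}e^{|w|}\big).$$
For type $s$, exchange $s$ and $s'$. The unknown factors of the model cancel in these ratios, which the original paper writes as $P_k/P_j$ and $(P_k/P_j)(P_s/P_{s'}-1)$.

Jensen's inequality gives $M_{kj}\ge1$, and clearly $D_{kj}^{s,s'}\ge\ln2$. For type $s'$ we have $|w|\,d\mathbb P_{j,s'}\le d\mathbb P_{k,s}+d\mathbb P_{k,s'}$. Hence, under the law of a sample of any type,
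$$\mathbb E[Yw]=\theta,\qquad \mathbb E|w|\le2,\qquad \mathbb E\big[|w|e^{|w|}\big]\le e^C,\qquad C\ge\ln2.\tag{1}$$

The estimate of $\theta$ in phase $l$ is
$$\hat\theta=\frac1Z\sum_m\frac{Y_mw_m}{C_m}\,\mathbb I\{|w_m|\le2lC_m\},\qquad Z=\sum_m\frac1{C_m}.\tag{2}$$
Here $m$ runs over the samples of the relevant type from phase $l$ (version V1) or from phases $1,\dots,l$ (version V2). Samples with $C_m=\infty$ are omitted, and $\hat\theta=0$ if $Z=0$. We regard (2) as defined for every arm and phase, whether or not the algorithm computes it.

The three estimates for arm $k$ are denoted by $\hat Y_k$, $\hat\zeta_k^{s,s'}$ and $\hat\zeta_k^{s',s}$. Put
$$\hat\Gamma_k=\max\big(|\hat\zeta_k^{s,s'}|,|\hat\zeta_k^{s',s}|\big)-\mathcal E.$$

### 4.1 Algorithm

Let $n=\lceil\log(10\sqrt T)\rceil$, $h=\overline{\log}(n)=\sum_{i=1}^n1/i$ and $\tau(l)=T/(lh)$. Writing $C^u_{kj}$ for the divergence of type $u$, define
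$$v(R)=v^\star(B,R)=\max_{\nu}\ \min_{k\in R,\,u}\ \sum_j\frac{\nu_{u,j}}{C^u_{kj}},$$
where $\nu$ ranges over allocations. This value can only increase when $R$ shrinks. An optimal allocation gives the three types total masses of at least $v(R)$, $v(R)\ln2$ and $v(R)\ln2$, so
$$1/v(R)\ge1+2\ln2>64/27.\tag{3}$$

**Algorithm 1 (CSR; Gao and Feng, 2021).** Start with $\mathcal R=[K]$. For $l=1,\dots,n$, with $\delta=2^{-l}$:

1. Draw $\tau(l)$ samples in proportions attaining $v(\mathcal R)$, and compute the estimates.
2. If $\mathcal R$ has one arm, return it.
3. Let $\mathcal F=\{k\in\mathcal R:\hat\Gamma_k<-3\delta\}$.
4. *(The skip.)* If $\mathcal F=\emptyset$, go to the next phase.
5. Delete from $\mathcal R$ every $k$ with $\hat\Gamma_k>3\delta$, or with $\hat Y_a>\hat Y_k+5\delta$ for some $a\in\mathcal F$.

If the last phase ends with $\mathcal F=\emptyset$, or no arm remains, report that there is no fair arm. The output in the remaining case plays no role below.

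By step 1, each phase-$l$ estimate of an arm in $\mathcal R$ has, in either version,
$$Z\ge\tau(l)\,v(\mathcal R).\tag{4}$$

### 4.2 Theoretical Result

The constants of Gao and Feng are
$$l_0=\log\frac5{|\Gamma_{k^\star}|},\qquad \rho_k=\min\left\{\max\left(\Big\lceil\log\frac{10}{\Delta_k}\Big\rceil,\,l_0\right),\ \Big\lceil\log\frac6{\Gamma_k}\Big\rceil\right\},\tag{5}$$
$$R^\star(k)=\{a:\rho_a\ge\rho_k\},\qquad \bar H=\max_{k\ne k^\star}\frac{\rho_k^3\,4^{\rho_k}}{v(R^\star(k))^2}.$$
A logarithm with a nonpositive gap is read as $\infty$. Thus $\rho_{k^\star}=\infty$. All gaps are at most 1, so every $\rho_k\ge3$.

Their constant $\rho^\star$ is the largest of $\log(20/\Delta_k)$ over suboptimal arms and $\log(12/\Gamma_k)$ over unfair arms. We use only $\rho^\star\ge1$. We also define
$$R_l=\{k:\rho_k>l-1\},\qquad L=\max_{k\ne k^\star}\lceil\rho_k\rceil,\qquad H=\max_{1\le l\le L}\frac{l^2\,4^l}{v(R_l)},$$
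with $H=\bar H=\infty$ if $L=\infty$.

**Theorem 1.** *Suppose that $K>1$ and a best fair arm exists. For every $T$, both versions of CSR without the skip satisfy*
$$e(T,B)\ \le\ 7K\exp\Big(-\frac{T}{8H\,\overline{\log}(n)}\Big)\ \le\ 8K^2\rho^\star\exp\Big(-\frac{T}{8\bar H\,\overline{\log}(n)}\Big).\tag{6}$$
*This remains true if the $\rho_k$ are replaced by any larger values. With the skip, (6) holds whenever $\rho_k\ge l_0$ for all $k$, and it always holds after $\rho_k$ is replaced by $\max(\rho_k,l_0)$.*

The last expression in (6) is the original bound. The original definitions set a rounded logarithm in (5) to $\infty$ when the logarithm is exactly an integer. The clause on larger values covers that convention.

**Proof Sketch.** Let $x=T/(8Hh)$. In phase $l$, the probability that some estimate has a large normalizer and yet errs by $2\cdot2^{-l}$ is at most $6Ke^{-lx}$. If this never happens, then $k^\star\in\mathcal R\subseteq R_l$ in every phase, and this inclusion keeps the normalizers large. Sections A.1 and A.2 give the full proof.

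**Remark 1.** The first bound in (6) has an exponent linear in $v$, where the original is quadratic. The original proof also assumes that the gaps exceed $10/\sqrt T$, and it treats only V1.

The same lemma handles instances with no fair arm. The next statement implies Theorem 2 of Gao and Feng, which has $4Kn$, $v([K])^2$ and $32$ in place of $2Kn$, $v([K])$ and $8$.

**Theorem 2.** *Suppose that $K>1$ and no arm is fair, and let $\xi=\min_k\Gamma_k$. Both versions of CSR with the skip report that there is no fair arm with probability at least*
$$1-2Kn\exp\Big(-\frac{\xi^2\,T\,v([K])}{8n^3\,\overline{\log}(n)}\Big).$$

Finally, the skip cannot be combined with the unmodified constants (5).

**Proposition 3.** *There are two-arm instances, one for each large $T$, on which $\bar H$ and $\rho^\star$ stay bounded and version V1 with the skip has $e(T,B)\ge T^{-O(1)}$. In particular, the original bound fails on them for large $T$.*

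## 5 Conclusion

The guarantees for CSR depend on the importance weights only through the elementary properties (1). Using these to bound the variance as well as the bias removes most of the original analysis and strengthens its conclusion. We have not addressed whether $H$ is optimal up to logarithmic factors.

## A Proofs

### A.1 Importance Sampling Clipped Estimator

**Lemma 4.** *Fix an arm, a type and a phase $l$. For $z>0$ and $0<\lambda\le1/(2l)$, the estimate (2) satisfies*
$$\mathbb P\big(|\hat\theta-\theta|\ge2^{-l}+4\lambda,\ Z\ge z\big)\le2e^{-2\lambda^2z}.$$

*Proof.* Consider one summand $U=C^{-1}Yw\,\mathbb I\{|w|\le2lC\}$, conditionally on the past, which determines the arm and type of the sample. By (1),
$$|C\,\mathbb EU-\theta|\le\mathbb E\big[|w|\,\mathbb I\{|w|>2lC\}\big]\le e^{C-2lC}\le2^{-l}.$$
The inequality $1+t\le e^t$ gives $|w|\le C-\frac12+e^{|w|-C}$. Multiplying by $|w|$ and using (1) again,
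$$C^2\,\mathbb EU^2\le\mathbb Ew^2\le2\big(C-\tfrac12\big)+1=2C.$$
Now $|\lambda U|\le1$, and $e^t\le1+t+t^2$ for $|t|\le1$. So for either sign,
$$\mathbb Ee^{\pm\lambda U}\le\exp\Big(\frac{\pm\lambda\theta+\lambda2^{-l}+2\lambda^2}{C}\Big).$$

Divide each $e^{\pm\lambda U_m}$ by this bound and multiply over the samples. By successive conditioning, the product has mean at most 1. Since $\sum U_m=Z\hat\theta$ and $\sum1/C_m=Z$, this says
$$\mathbb E\exp\Big(\lambda Z\big[\pm(\hat\theta-\theta)-2^{-l}-2\lambda\big]\Big)\le1.$$
On the event in the lemma, the exponent is at least $2\lambda^2z$ for one of the two signs. Markov's inequality finishes the proof. ∎

### A.2 Online Analysis

*Proof of Theorem 1.* Let the $\rho_k$ be at least the values in (5), and also at least $l_0$ if the skip is present. Put $x=T/(8Hh)$. For the first inequality in (6) we may assume $7Ke^{-x}<1$. Then $e^{-x}<1/14$ and $T>H\ge4^L$, so $n\ge L+1$.

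For each $l\le L$, apply Lemma 4 to the $3K$ estimates of phase $l$, with $\lambda=2^{-l-2}$ and $z_l=\tau(l)v(R_l)$. We have
$$2\lambda^2z_l=\frac{T\,v(R_l)}{8h\,l\,4^l}\ge lx.$$
So the following holds except with probability at most $6K\sum_{l\ge1}e^{-lx}\le7Ke^{-x}$:

$(\ast)$ For every $l\le L$, each phase-$l$ estimate with $Z\ge z_l$ has error less than $2\cdot2^{-l}$.

Assume $(\ast)$. We show by induction that $k^\star\in\mathcal R\subseteq R_l$ at the start of every phase $l\le L+1$ that is reached. This holds for $l=1$, since $R_1=[K]$.

Suppose it holds for some $l\le L$. If step 2 returns an arm, that arm is $k^\star$. Otherwise, by (4), every estimate of an arm in $\mathcal R$ has $Z\ge\tau(l)v(\mathcal R)\ge z_l$. With $\delta=2^{-l}$, it follows that
$$|\hat Y_k-\mu_k|<2\delta\quad\text{and}\quad|\hat\Gamma_k-\Gamma_k|<2\delta\qquad\text{for all }k\in\mathcal R.$$
This has three consequences.

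- **The arm $k^\star$ stays.** First, $\hat\Gamma_{k^\star}<2\delta$. Second, every $a\in\mathcal F$ has $\Gamma_a<-\delta$ and is therefore fair, so $\hat Y_a<\hat Y_{k^\star}+4\delta$.
- **If $l\ge l_0$, then $k^\star\in\mathcal F$.** Indeed $\Gamma_{k^\star}\le-5\delta$, so $\hat\Gamma_{k^\star}<-3\delta$.
- **Every $k\in\mathcal R$ with $\rho_k\le l$ is deleted.** Step 5 is reached, because if the skip is present then $l\ge\rho_k\ge l_0$ and $\mathcal F\ne\emptyset$. By (5) there are two cases. Either $\Gamma_k\ge6\delta$, and then $\hat\Gamma_k>4\delta$. Or $\Delta_k\ge10\delta$ and $l\ge l_0$, and then $k^\star\in\mathcal F$ and $\hat Y_{k^\star}>\hat Y_k+6\delta$.

This completes the induction. Since $R_{L+1}=\{k^\star\}$, the algorithm returns $k^\star$, which proves the first inequality.

For the second it suffices to show $H\le\bar H$, and we may assume $L<\infty$. Given $l\le L$, choose $k\in R_l\setminus\{k^\star\}$ with the least $\rho_k$. Then $R_l=R^\star(k)$ and $l<\rho_k+1$. Using $\rho_k\ge3$ and then (3),
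$$\frac{l^2\,4^l}{v(R_l)}\le\frac{4(\rho_k+1)^2\,4^{\rho_k}}{v(R_l)}\le\frac{64}{27}\cdot\frac{\rho_k^3\,4^{\rho_k}}{v(R_l)}\le\frac{\rho_k^3\,4^{\rho_k}}{v(R^\star(k))^2}\le\bar H.\qquad∎$$

### A.3 Proof of Theorem 2

We may assume $\xi>0$ and $v([K])>0$. Apply Lemma 4 to $\hat\zeta_k^{s,s'}$ for all $K$ arms and all $n$ phases, with $\lambda=\xi/(4n)$ and $z=\tau(n)v([K])$. The exceptional events have total probability at most $2Kne^{-2\lambda^2z}$, which is the stated quantity.

Outside these events, (4) shows that each $k\in\mathcal R$ has $\hat\Gamma_k>\Gamma_k-2^{-l}-\xi\ge-2^{-l}$ in phase $l$. So $\mathcal F$ is always empty, no arm is deleted, and the algorithm reports that there is no fair arm. ∎

## B Proof of Proposition 3

Take the graph $S\to X\to Y\leftarrow V$, with $S$ uniform, $X,V\in\{0,1\}$, $Y=XV$, and
$$P(X=1\mid s)=P_2(V=1)=\tfrac34,\qquad P(X=1\mid s')=P_1(V=1)=\tfrac14.$$
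Then $\mu_1=\zeta_1=\frac18$ and $\mu_2=\zeta_2=\frac38$. Let every sample from arm $j$ cost $j$ and let $B=1$, so that only arm 1 is sampled. Set $\mathcal E=\frac18+20/\sqrt T$.

For large $T$, arm 1 is the only fair arm, $\rho_2=5$ and $\rho^\star\le6$. Both arms are more than $10/\sqrt T$ from the fairness boundary, and $l_0<n$. The value $v(\{1,2\})>0$ does not depend on $T$. Hence $\bar H$ is constant, and the last expression in (6) is $\exp(-\Omega(T/\log\log T))$.

A sample of type $s'$ has $Y=1$ with probability $1/16$. In that case its weights for arms 1 and 2 are $2$ and $6$. Neither is clipped, because $D_{11}^{s,s'}\ge2$ and $D_{21}^{s,s'}\ge\ln(\frac34e^6)>5$. Thus in phase $l$,
$$\hat\zeta_1^{s,s'}=2\hat p_l,\qquad \hat\zeta_2^{s,s'}=6\hat p_l,$$
where $\hat p_l$ is the mean of $N_l\le T$ fresh Bernoulli$(1/16)$ variables. If $\hat p_l\ge\frac1{16}+10/\sqrt{N_l}$, both estimates are at least $\mathcal E$. Then $\mathcal F=\emptyset$, and the skip keeps both arms.

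By (4), $N_l\to\infty$ uniformly in $l\le n$ as $T\to\infty$. By the central limit theorem, there is a constant $q>0$ such that, for large $T$, this event has conditional probability at least $q$ in each phase. So with probability at least $q^n=T^{-O(1)}$ it occurs in every phase, and the algorithm wrongly reports that there is no fair arm. ∎
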